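# Multichannel Deconvolution with Non-Gaussian Long-Range Dependence: Minimax Rates under Weak and Strict Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multichannel deconvolution when the errors in $M$ independent channels have prescribed short- or long-memory spectral densities but need not be Gaussian. The kernels are regular-smooth of a common order $\nu$, the loss is quadratic, and the response function lies in a Besov ball $B^s_{p,q}$ with $1\le p<2$ and $s>1/p$. For fixed $M$ we determine the minimax risk up to a constant, or up to one logarithm on phase boundaries. If each channel has $N$ observations and memory parameter $d$, the rate is $N^{-r}$ with
$$r=(1-2d)\min\Big\{\frac{2s}{2s+2\nu+1-2d},\ \frac{2s'}{2s'+2\nu-2d+2/\gamma}\Big\},\qquad s'=s+\frac12-\frac1p .$$
Here $\gamma=2M$ for second-order stationary errors and $\gamma=3M-1$ for strictly stationary errors. In the strictly stationary case the lower bound holds for a single known mixing process with exponential moments of all orders.

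Unequal memory parameters create further phases. If only one channel has the weakest memory, the rate is always polynomially slower than the Gaussian one. For fixed $M$, adaptation in the sparse phase costs a power of $N$. For equal memory parameters in the sparse zone, we also find the rate uniformly in $M$ up to a power of $N$. When $d=0$, it equals the Gaussian rate exactly when $M$ is at least of order $\ln N$.

**AMS Subject Classifications:** 62G05 (primary), 62G20, 62M10, 60G10 (secondary)

**Keywords and Phrases:** Besov spaces, long-range dependence, Meyer wavelets, minimax lower bounds, multichannel deconvolution, shot noise, stationary sequences.

## 1 Introduction

Let $f$ be an unknown real function on the circle $T=\mathbb R/\mathbb Z$, observed through $M$ channels:
$$y_{li}=(g_l*f)(i/N)+\xi_{li},\qquad l=1,\dots,M,\quad i=1,\dots,N.\tag{1.1}$$
The real kernels $g_l$ are known, $N$ is a power of two, and $n=NM$.

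**Assumption B1.** The sequences $(\xi_{li})_{i\in\mathbb Z}$ are independent for different $l$, centered and second-order stationary. They have given spectral densities $a_l$ with
$$c_a|\lambda|^{-2d_l}\le a_l(\lambda)\le C_a|\lambda|^{-2d_l}\quad(|\lambda|\le\pi),\qquad 0\le d_1\le\dots\le d_M\le d^*<1/2 .$$

**Assumption B2.** For some $\nu\ge0$, the Fourier coefficients of the kernels satisfy
$$c_g(1+|m|)^{-\nu}\le|g_{lm}|\le C_g(1+|m|)^{-\nu}.$$

The constants $c_a,C_a,c_g,C_g$ are positive and do not depend on $l$, $M$ or $N$.

With white Gaussian errors, the multichannel model was analyzed by De Canditiis and Pensky (2006) and Pensky and Sapatinas (2009, 2010). Benhaddou, Kulik, Pensky and Sapatinas (2013), hereafter BKPS, introduced channel-dependent long-range dependence (LRD). They describe it through covariance matrices alone, and their motivating examples include fractional ARIMA sequences with merely uncorrelated innovations. Their risk bounds are for Gaussian errors; the journal version also treats sub-Gaussian ones.

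For errors driven by fractional Brownian motions and fixed $M$, Wishart (2013) and Kulik, Sapatinas and Wishart (2015) showed that thresholding attains $N^{-r_G}$ up to logarithms, where
$$r_G=(1-2d_1)\min\Big\{\frac{2s}{2s+2\nu+1-2d_1},\ \frac{2s'}{2s'+2\nu-2d_1}\Big\}.\tag{1.2}$$
Only the best channel enters this Gaussian exponent. Benhaddou (2026) treats random designs, again with Gaussian errors.

Wavelet thresholding in a single non-Gaussian channel was studied by Delyon and Juditsky (1996) and Averkamp and Houdré (2005), and for time series by Neumann and Leucht (2025). The closest minimax result we know is due to Comminges, Collier, Ndaoud and Tsybakov (2021). They show that an $h$-sparse vector in $\mathbb R^K$, observed in independent noise with polynomial tails of order $\gamma$, has squared risk of order $h(K/h)^{2/\gamma}$.

Our aim is to find how much of the theory of BKPS survives when only its second-order description of the errors is kept. With equal memory parameters, $M$ channels turn out to act like noise with tails of order $2M$. Under strict stationarity the order rises to $3M-1$.

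The idea is as follows. To imitate a spike of height $\mu$, the noise must produce it in every channel. Chebyshev's inequality allows a channel with noise level $\sigma$ to do so with probability $(\sigma/\mu)^2$. This effect is familiar from lower bounds for mean estimation (Catoni (2012); Devroye, Lerasle, Lugosi and Oliveira (2016)). A strictly stationary channel, however, cannot favor particular positions, and the position of a spike can be read off to a fraction $\sigma/\mu$ of its width. Every channel after the first therefore pays a third factor $\sigma/\mu$.

Section 2 introduces the error classes, and Section 3 constructs the estimator. Sections 4 and 5 give the lower and upper bounds. Section 6 contains examples, Section 7 a discussion, and Section 8 the proofs.

## 2 Stationary Sequences with Long-Range Dependence

Fix the spectral densities $a_l$, for instance those of fractional ARIMA$(0,d_l,0)$ sequences. Let $\mathcal P_2$ be the set of all error laws satisfying Assumption B1. Let $\mathcal P_3\subset\mathcal P_2$ consist of the laws under which each sequence is strictly stationary. We treat both classes $\mathcal P_\kappa$ together and put
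$$\kappa_1=2,\qquad \kappa_l=\kappa\quad(l\ge2),\qquad \gamma=\sum_{l=1}^M\kappa_l .$$

Write $e(x)=\exp(2\pi\mathrm ix)$ and $\mathcal C_K=\{m\in\mathbb Z:K/3\le|m|\le4K/3\}$.

**Lemma 1.** *Under Assumption B1,*
$$\mathbb E\Big|\sum_iv_i\xi_{li}\Big|^2\le CL^{2d_l}\sum_i|v_i|^2$$
*in each of the following cases:*

*(i) $v$ is supported on at most $L$ consecutive integers;*

*(ii) $v_i=\sum_{m\in\mathcal C_K}w_me(mi/N)$ for $1\le i\le N$ and $v_i=0$ otherwise, where $1\le K\le N/8$ and $L=N/K$.*

**Remark 1.** Case (i) is the upper bound in Lemma 1 of BKPS. That lemma also asserts that the smallest eigenvalue of the covariance matrix is of order $N^{2d_l}$. This fails for $d_l>0$, since that eigenvalue is at most $\operatorname{Var}\xi_{l1}$, and we do not use it. When all $d_l=0$, Assumption B1 does imply the eigenvalue condition A1 of BKPS.

The positive constants $c,C$ may depend on the Besov ball, on $\nu$ and $d^*$, and on the constants in B1 and B2. They may depend on $M$ and the $d_l$ only where these are declared fixed.

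## 3 The Estimation Algorithm

Let $\{1,\psi_{jk}:j\ge0,\ 0\le k<2^j\}$ be the periodized Meyer basis, built from a wavelet with an infinitely differentiable Fourier transform (Meyer (1992)). Write $f=f_0+\sum b_{jk}\psi_{jk}$.

At level $j$, put $K=2^j$ and $\Psi_x=\psi_{j0}(\cdot-x)$. The Fourier coefficients $\psi_{mj}$ of $\psi_{j0}$ vanish outside $\mathcal C_K$ and satisfy $|\psi_{mj}|\le K^{-1/2}$. Let $H_K$ be the space of real trigonometric polynomials with frequencies in $\mathcal C_K$.

For $K\le N/8$, deconvolve each channel separately:
$$Z_l(t)=\sum_{m\in\mathcal C_K}\frac{\tilde y_{lm}}{g_{lm}}\,\overline{\psi_{mj}}\,e(mt),\qquad \tilde y_{lm}=\frac1N\sum_{i=1}^Ny_{li}\,e(-mi/N).$$
Each $Z_l$ estimates $\Theta(t)=\langle f,\Psi_t\rangle$, and $\Theta(k/K)=b_{jk}$. The noise levels are
$$\sigma_l^2=\sigma_l^2(K)=K^{2\nu}N^{-1}(N/K)^{2d_l},\qquad \sigma_1\le\dots\le\sigma_M .$$
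With $|t|$ denoting distance to zero on $T$, define the local norms
$$\|F\|_k^2=K\int_TF(t)^2\,w(t-k/K)\,dt,\qquad w(t)=(1+K|t|)^{-4}.$$
Given a threshold $\mu$, set
$$\hat b_{jk}=Z_1(k/K)\ \mathbb I\Big\{\|Z_1\|_k>\mu,\quad \sum_{l=2}^M\frac{\|Z_l-Z_1\|_k^2}{\sigma_l^2}\le\frac{M\|Z_1\|_k^2}{\mu^2}\Big\}.\tag{3.1}$$

A coefficient is thus kept only if the best channel shows a large local waveform and the other channels reproduce it. Consistency checks of this kind are used in gravitational-wave searches (Cadonati (2004)). The levels and thresholds are chosen in Section 5. We shall write
$$\epsilon_l=\sigma_l/\mu,\qquad \bar\epsilon_l=\min(1,\epsilon_l),\qquad \Lambda=\Lambda(K,\mu)=\prod_{l=1}^M\bar\epsilon_l^{\,-\kappa_l}.$$

## 4 Minimax Lower Bounds for the $L^2$-Risk

Throughout, Assumptions B1 and B2 hold, and
$$1\le p<2,\qquad s>1/p,\qquad 1\le q\le\infty,\qquad A>0 .$$
In particular, $s'=s+1/2-1/p>1/2$. With the usual change for $q=\infty$, let
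$$\mathcal B=B^s_{p,q}(A)=\Big\{f:\ |f_0|+\Big(\sum_j2^{js'q}\Big(\sum_k|b_{jk}|^p\Big)^{q/p}\Big)^{1/q}\le A\Big\},$$
and define the minimax risk
$$R_\kappa=\inf_{\tilde f}\ \sup_{P\in\mathcal P_\kappa}\ \sup_{f\in\mathcal B}\ \mathbb E_{f,P}\|\tilde f-f\|^2 .$$

To describe its exponent, put
$$D_l=\sum_{i<l}\kappa_i(d_l-d_i),\qquad \alpha_l=1-2d_l+\frac{2D_l}p,$$
$$x_l=\frac{\alpha_l}{2s+2\nu+\alpha_l},\qquad r_l=2sx_l-\Big(\frac2p-1\Big)D_l(1-x_l),$$
$$x_*=\max_{1\le L\le M}\frac{\sum_{l\le L}\kappa_l(1-2d_l)}{2+\sum_{l\le L}\kappa_l(2s'+2\nu-2d_l)},\qquad r_*=2s'x_* .$$
The exponent is
$$r=\min\big(\{r_*\}\cup\{r_l:x_l\le x_*\}\big).\tag{4.1}$$

The value $r_1$ gives the dense phase and $r_*$ the sparse phase. The other $r_l$ give intermediate phases, in which the hardest spikes are as high as the noise level of channel $l$. For equal $d_l$, (4.1) is the formula in the abstract.

The next lemma identifies, at each level $K$, the critical number $h$ and height $\mu$ of spikes.

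**Lemma 2.** *We have $0<x_1<x_*<1$. There is a convex function $z$ on $[x_1,x_*]$, continuous and piecewise affine with breakpoints only among the $x_l$, such that*
$$K=N^x,\qquad h=N^{z(x)},\qquad \mu=K^{-s'}h^{-1/p}\tag{4.2}$$
*satisfy $1\le h\le K$, $\mu\ge\sigma_1$ and $h\Lambda(K,\mu)=K$. Moreover, $h\mu^2=N^{-\rho(x)}$, where $\rho(x)=2s'x+(2/p-1)z(x)$, and*
$$\rho(x_*)=r_*,\qquad \rho(x_l)=r_l\ \text{ if }x_l\le x_*,\qquad \min\rho=r .$$

**Theorem 1.** *Fix $M$, $d_1,\dots,d_M$ and $\kappa\in\{2,3\}$. There is a law $P\in\mathcal P_\kappa$, not depending on $N$, such that for all large $N$,*
$$\inf_{\tilde f}\sup_{f\in\mathcal B}\mathbb E_{f,P}\|\tilde f-f\|^2\ge cN^{-r}.$$
*Under $P$, every $\xi_{li}$ has finite exponential moments of all orders. If $\kappa=3$, each error sequence is also mixing in the sense of ergodic theory.*

The estimator in Theorem 1 may depend on $P$. The bound therefore does not come from ignorance of the error law, nor from heavy marginal tails.

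**Theorem 2.** *In the setting of Theorem 1, let $r_0>r_*$. There are $r'<r_*$ and a law $P\in\mathcal P_\kappa$, with the same moment and mixing properties, for which the following holds. If $\mathbb E_{0,P}\|\tilde f\|^2=O(N^{-r_0})$, then for large $N$,*
$$\sup_{f\in\mathcal B}\mathbb E_{f,P}\|\tilde f-f\|^2\ge cN^{-r'}.$$

Consequently, if $r=r_*$, no estimator is minimax up to logarithms both on $\mathcal B$ and on a ball with a larger exponent.

## 5 Minimax Upper Bounds for the $L^2$-Risk

Let $\hat f=\tilde y_{10}/g_{10}+\sum\hat b_{jk}\psi_{jk}$, with coefficients chosen as follows.

- If $K<N^{x_1}$, take $\hat b_{jk}=Z_1(k/K)$.
- If $N^{x_1}\le K\le N^{x_*}$, use (3.1) with $\mu$ from (4.2).
- If $K>N^{x_*}$, take $\hat b_{jk}=0$.

In the next two lemmas, $f\in\mathcal B$, $P\in\mathcal P_\kappa$, $K\le N/8$ and $W_l=Z_l-\Theta$. Their constants do not depend on $M$. Strict stationarity enters only through the first.

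**Lemma 3.** *We have $\sup_t\mathbb EW_l(t)^2\le C\sigma_l^2$, and hence $\mathbb E\|W_l\|_k^2\le C\sigma_l^2$. If $\mu\le K^{-s'}$, there are numbers $\delta_{lk}\ge0$ with $\sum_k\delta_{lk}\le C$ such that*
$$\mathbb E\exp\Big(-\frac{\|W_l-F\|_k^2}{\epsilon_l^2\|F\|_k^2}\Big)\le q_{lk}:=\min\big\{C\bar\epsilon_l^{\,2},\ C\bar\epsilon_l^{\,\kappa}+\delta_{lk}\big\}\tag{5.1}$$
*for every non-random $F\in H_K$ with $\|F\|_k\ge\mu/2$.*

**Lemma 4.** *If $\sigma_1\le\mu\le K^{-s'}$, then for a constant $C_1\ge1$ the rule (3.1) satisfies*
$$\sum_k\mathbb E(\hat b_{jk}-b_{jk})^2\le C\mu^{2-p}K^{-ps'}+C_1^M\mu^2\Big(\frac K\Lambda+\prod_{l=2}^M\bar\epsilon_l^{\,2}\Big).\tag{5.2}$$

Put $\varrho=0$ if $\rho$ has a unique minimizer, and $\varrho=1$ otherwise. Thus $\varrho=1$ only on boundaries where two distinct phases tie in (4.1).

**Theorem 3.** *Fix $M$, $d_1,\dots,d_M$ and $\kappa\in\{2,3\}$. For large $N$,*
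$$cN^{-r}\le R_\kappa\le\sup_{P\in\mathcal P_\kappa}\sup_{f\in\mathcal B}\mathbb E_{f,P}\|\hat f-f\|^2\le CN^{-r}(\ln N)^{\varrho}.$$

**Corollary 1.** *Let $M_0$ be the number of channels with $d_l=d_1$, and let $\gamma_0=2+\kappa(M_0-1)$. Then $r\le r_G$, with equality if and only if*
$$\Big(1-\frac2{\gamma_0}\Big)s\ge\Big(\frac1p-\frac12\Big)(2\nu+1-2d_1).\tag{5.3}$$
*In particular, $r<r_G$ whenever $M_0=1$.*

We now let the number of channels grow.

**Theorem 4.** *Let $d_l=d$ for all $l$, with $d$ fixed, and suppose $ps'<(2-p)(\nu-d)$. Fix $0<\theta<2s'+2\nu-1$ and put $\beta=2s'+2\nu-2d$. For $\kappa\in\{2,3\}$ and large $N$, uniformly in $1\le M\le N^\theta$,*
$$R_\kappa\asymp(n^*)^{-\frac{2s'}{\beta+2/\gamma}},\qquad n^*=N^{1-2d}\max\Big(1,\frac M{\ln N}\Big).$$
*For a sequence $M=M_N$ in this range,*
$$R_\kappa\asymp\Big(\frac{\ln N}{MN^{1-2d}}\Big)^{2s'/\beta}\quad\text{if and only if}\quad \ln N=O(M).$$

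**Remark 2.** For $d=0$ the last rate is $(\ln n/n)^{2s'/(2s'+2\nu)}$, the sparse rate in Theorems 1 and 2 of BKPS. In the range of Theorem 4, that rate survives the removal of Gaussianity precisely when $M$ is at least of order $\ln n$.

## 6 Illustrative Examples

**Example 1.** Take $p=1$, $s=2$, $\nu=1$, and uncorrelated errors of unit variance. Every covariance matrix is the identity, and $r_G=4/7$. Formula (4.1) gives the following exponents.

| $M$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Second-order stationary | $1/2$ | $6/11$ | $9/16$ | $4/7$ |
| Strictly stationary | $1/2$ | $5/9$ | $4/7$ | $4/7$ |

Strict stationarity does not change the exponent for one channel. For two or three channels it improves the risk by a power of $N$.

**Example 2.** Take $p=1$, $s=3$, $\nu=1$, and two strictly stationary channels with $d_1=0$ and $d_2=d$. Then
$$r_1=r_G=\frac23,\qquad r_2=\frac{6-4d}{9+2d},\qquad r_*=5\max\Big\{\frac18,\frac{5-6d}{37-6d}\Big\},$$
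and $x_2\le x_*$ exactly when $d\le1/14$. Hence
$$r=\frac{6-4d}{9+2d}\quad(d\le1/14),\qquad r=\frac58\quad(d\ge1/14).$$
The Gaussian exponent ignores the second channel. Here that channel determines the rate for $0<d<1/14$, through an intermediate phase.

## 7 Discussion

For $p<2$, the covariance of the errors does not determine the minimax rate, even when the errors are mixing and have light marginal tails. In the worst case, any polynomial gain from sparsity has to come from comparing independent channels. This is why the number of channels enters the exponent, and why noisier channels can matter.

Several questions remain open. We have not decided whether the logarithm in Theorem 3 is needed on phase boundaries. Our estimator uses $s$, $p$ and the $d_l$. Theorem 2 rules out full adaptation to the Besov parameters for fixed $M$, but it does not give the best adaptive rates. Box-car kernels, and kernels of different orders in different channels, are not covered by Assumption B2.

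## 8 Proofs

### 8.1 Proof of the Statement in Section 2 and Wavelet Estimates

**Proof of Lemma 1.** Let $V(\lambda)=\sum_iv_i\exp(-\mathrm i\,i\lambda)$. The second moment equals $\int|V|^2a_l$, and $\int|V|^2=2\pi\|v\|^2$. Splitting the integral at $|\lambda|=1/L$, we see that it suffices to prove $|V(\lambda)|^2\le CL\|v\|^2$ for $|\lambda|\le1/L$.

In case (i) this is the Cauchy–Schwarz inequality. In case (ii), $1/L\le|2\pi m/N-\lambda|\le\pi$ for $m\in\mathcal C_K$, so each geometric sum in $V$ has modulus at most $\pi L$. Since $\|v\|^2=N\sum|w_m|^2$,
$$|V(\lambda)|^2\le CL^2K\sum|w_m|^2=CL\|v\|^2.\qquad\square$$

If $\phi$ is smooth and compactly supported, Poisson summation gives
$$\Big|\sum_m\phi(m/K)e(mt)\Big|\le CKw(t).\tag{8.1}$$
The constant depends only on the support of $\phi$ and on bounds for its derivatives up to order four. With $\Gamma(t)=\langle\Psi_0,\Psi_t\rangle$, it follows that
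$$|\Psi_x(t)|\le C\sqrt K\,w(t-x),\qquad |\Gamma(t)|+K^{-2}|\Gamma''(t)|\le Cw(t),\tag{8.2}$$
$$|\langle\Psi_x,\psi_{j'k'}\rangle|\le Cw(x-k'2^{-j'})\,\mathbb I\{|j-j'|\le1\}.\tag{8.3}$$
We also use Schur's test: a matrix with bounded absolute row and column sums is bounded on every $\ell_p$, $p\ge1$.

### 8.2 Proof of the Minimax Lower Bounds

**Proof of Lemma 2.** For $K=N^x$ and $\mu=K^{-s'}N^{-z/p}$, we have $\mu/\sigma_l=N^{u_l}$ with
$$u_l(x,z)=\tfrac12-(s'+\nu)x-d_l(1-x)-z/p .$$
For $x\le1$ these satisfy $u_1\ge\dots\ge u_M$. Put
$$\Phi(x,z)=z-x+2u_1+\kappa\sum_{l\ge2}(u_l)_+ .$$
This function is convex and piecewise affine. Its slopes in both variables are negative, because $p<2$ and $s'+\nu>d_l$. So $\Phi(x,z)=0$ has a unique root $z(x)$, which is continuous, strictly decreasing, convex and piecewise affine.

Since $u_1(x_1,x_1)=0$, we have $z(x_1)=x_1$. For $x\le1$,
$$\Phi(x,0)=\max_L\sum_{l\le L}\kappa_lu_l(x,0)-x .$$
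Also $x_*<1$, because $2s'+2\nu>1$. Hence $z(x_*)=0$. It follows that $x_1<x_*$ and that $0\le z(x)\le x$ on $[x_1,x_*]$.

On this part of the curve $u_1\ge0$, since otherwise $\Phi=z-x+2u_1<0$. The equation $\Phi=0$ therefore says that $h\Lambda=K$.

A breakpoint requires $u_l=0$ for some $l$. Then $u_i=(d_l-d_i)(1-x)$, and $\Phi=0$ becomes $z=x-D_l(1-x)$. Together with $u_l=0$, this gives $x=x_l$. Conversely, this pair $(x_l,z)$ solves $\Phi=0$. Substitution yields the stated values of $\rho$. $\square$

**An auxiliary experiment.** Fix $K=2^j\le N/8$, $\mu>0$ and a small $\eta\in(0,1]$. Let $\varpi$ be Lebesgue measure on $T$ if $\kappa=3$, and the uniform distribution on $\{k/K:0\le k<K\}$ if $\kappa=2$. Let $\Pi_l$ be a Poisson process on $T$ with intensity $\eta^2K\epsilon_l^2\varpi$, and put
$$J_l=\mu\int\Psi_x\,(\Pi_l-\mathbb E\Pi_l)(dx).$$
Its covariance operator on $H_K$ is
$$Q_l=\eta^2\sigma_l^2K\int\Psi_x\otimes\Psi_x\,\varpi(dx)\preceq\eta^2\sigma_l^2I,$$
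because $(\Psi_{x+k/K})_k$ is orthonormal for each $x$.

Let $G_l$ and $G_l'$ be centered Gaussian vectors in $H_K$ with covariances $I$ and $\eta^2\sigma_l^2I-Q_l$. Take all these objects independent, and set
$$V_l=J_l+\eta\sigma_lG_l+G_l' .$$
Then $V_l$ is centered and infinitely divisible, with covariance $2\eta^2\sigma_l^2I$. If $\kappa=3$, its law is invariant under translations of $T$.

In the auxiliary experiment one observes $f+V_l$, $l=1,\dots,M$. The next lemma embeds such experiments, for all $N$ at once, in one error process.

**Lemma 5.** *Let $\mathcal N$ be a set of powers of two. For $N\in\mathcal N$, let $\mu_N>0$ and let $K_N\in[N^{c_1},N/8]$ be a power of two, where $c_1>0$. Suppose that $\mu_NK_N^{1/2}$ is bounded, and that $N/K_N$ takes each value at most $C_0$ times.*

*If $\eta$ is small enough, depending on $c_1$ and $C_0$ but not on $M$, there is $P\in\mathcal P_\kappa$ with the moment and mixing properties of Theorem 1 such that the following holds. For every $N\in\mathcal N$, the data (1.1) can be generated from the auxiliary experiment with parameters $(K_N,\mu_N)$ by a randomization that does not depend on $f$.*

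**Proof.** Choose a smooth $\chi$ supported in $(-2,2)$ and equal to one on $[-1,1]$. Independently for each $l$ and $N$, let $\mathcal V(u)$, $u\in\mathbb R$, be an $H_K$-valued process with stationary independent increments, whose unit increments are distributed as $g_l*V_l$. Define
$$\zeta_{l,N}(t)=\Big[\int\chi(t-u)\,d\mathcal V(u)\Big](t),\qquad t\in\mathbb R .$$
This process is centered, and its covariance at $(t,t')$ is
$$2\eta^2\sigma_l^2\sum_{m\in\mathcal C_K}|g_{lm}|^2e(m(t-t'))\int\chi(t-u)\chi(t'-u)\,du .$$
It is therefore second-order stationary. For $\kappa=3$ it is strictly stationary, by the translation invariance of $V_l$.

With $\omega=N\lambda/(2\pi)$, the sequence $\zeta_{l,N}(i/N)$ has spectral density
$$a_{l,N}(\lambda)=\frac{N\eta^2\sigma_l^2}\pi\sum_{m\in\mathcal C_K}\sum_{v\in\mathbb Z}|g_{lm}|^2\,|\hat\chi(\omega+vN-m)|^2 .$$
Here $N\sigma_l^2|g_{lm}|^2\le C(N/K)^{2d_l}$, and the integers $m-vN$ are distinct. Unless $K/4\le|\omega|\le2K$, every argument of $\hat\chi$ has modulus at least $K/12$. Since $\hat\chi$ decays rapidly and $K\ge N^{c_1}$,
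$$a_{l,N}(\lambda)\le C\eta^2\big(|\lambda|^{-2d_l}\,\mathbb I\{K/4\le|\omega|\le2K\}+N^{-1}\big).$$
Each $\lambda$ lies in a bounded number of these bands. Hence $\sum_Na_{l,N}\le a_l$ for small $\eta$. Set
$$\xi_{li}=\sum_{N\in\mathcal N}\zeta_{l,N}(i/N)+\xi'_{li},$$
where $(\xi'_{li})_i$ is an independent centered stationary Gaussian sequence with spectral density $a_l-\sum_Na_{l,N}$. The series converges in $L^2$ and almost surely, and it defines a law $P\in\mathcal P_\kappa$.

For $t,u\in[0,1]$ we have $\chi(t-u)=1$. So for $1\le i\le N$, the increments of $\mathcal V$ over $[0,1]$ contribute exactly $(g_l*V_l)(i/N)$ to $\xi_{li}$. The remainder is independent of this contribution. Sampling $g_l*(f+V_l)$ and adding the remainder is the required randomization.

Each $\xi_{li}$ is infinitely divisible, with jumps bounded by
$$C\sup_N\mu_N\|g_l*\Psi_0\|_\infty\le C\sup_N\mu_NK_N^{1/2}<\infty .$$
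It therefore has all exponential moments. For $\kappa=3$, each sequence $\zeta_{l,N}(i/N)$ is finitely dependent, and $\xi'_l$ is Gaussian with covariances tending to zero. All are mixing, hence so are their independent product and its factor $\xi_l$. $\square$

The next step uses the second-moment method for mixtures, as in Ingster and Suslina (2003).

**Lemma 6.** *Let $h\le K/4$ be a power of two. Let $X$ have law $\varpi$ conditioned on a half-open interval of length $1/(2h)$. Let $P_0$ and $P_1$ be the laws of $(V_l)_l$ and $(\mu\Psi_X+V_l)_l$. Then, with constants depending on $\eta$ but not on $M$,*
$$\int\Big(\frac{dP_1}{dP_0}\Big)^2dP_0\le\Xi:=1+C\,\frac hK\,\Lambda\,e^{C_2S},\qquad S=\sum_l\min(1,\epsilon_l^{-2}).$$

**Proof.** We produce the shift $\mu\Psi_X$ by changing the law of $(\Pi_l,G_l)$. Passing from these variables to $V_l$ can only decrease the second moment of the likelihood ratio. Write $\mathcal E_l(v)=\exp(\langle v,G_l\rangle-\|v\|^2/2)$, so that $\mathbb E\,\mathcal E_l(v)\mathcal E_l(v')=\exp\langle v,v'\rangle$. Let $X'$ be an independent copy of $X$, and first condition on both.

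If $\epsilon_l\ge1$, shift $G_l$ by $\Psi_X/(\eta\epsilon_l)$. By (8.2), the likelihood ratio $\mathcal L_l^X$ satisfies
$$\mathbb E\,\mathcal L_l^X\mathcal L_l^{X'}\le\exp\big(C\epsilon_l^{-2}w(X-X')\big).$$

If $\epsilon_l<1$, let $I_X=\{x:|x-X|<\epsilon_l/(2K)\}$. For both choices of $\varpi$, $\mathbb E\Pi_l(I_X)=\eta^2\epsilon_l^\kappa$. Add to $\Pi_l$ a point $x$ drawn from $\varpi(\cdot\mid I_X)$, and shift $G_l$ by
$$v_{X,x}=(\Psi_X-\Psi_x)/(\eta\epsilon_l).$$
Together these changes add exactly $\mu\Psi_X$ to $V_l$. By the Mecke formula (Last and Penrose (2017), Theorem 4.1), the likelihood ratio is
$$\mathcal L_l^X=\eta^{-2}\epsilon_l^{-\kappa}\int_{I_X}\mathcal E_l(v_{X,x})\,\Pi_l(dx).$$
The bound on $\Gamma''$ in (8.2) gives $|\langle v_{X,x},v_{X',x'}\rangle|\le Cw(X-X')$. Also,
$$\mathbb E\,\Pi_l(I_X)\Pi_l(I_{X'})=\eta^4\epsilon_l^{2\kappa}+\mathbb E\,\Pi_l(I_X\cap I_{X'}).$$
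Therefore
$$\mathbb E\,\mathcal L_l^X\mathcal L_l^{X'}\le e^{Cw(X-X')}\big(1+\eta^{-2}\epsilon_l^{-\kappa}\,\mathbb I\{|X-X'|<\epsilon_l/K\}\big).$$

Multiply over $l$, expand the product, and average over $X$ and $X'$. Since $0\le w\le1$, the term without indicators is at most
$$\mathbb E\,e^{CSw(X-X')}\le1+e^{CS}\,\mathbb E\,w(X-X')\le1+Ce^{CS}h/K .$$
Every other term corresponds to a nonempty set $B\subset\{l:\epsilon_l<1\}$. Let $b=\min B$. Since
$$\mathbb P(|X-X'|<\epsilon_b/K)\le4h\epsilon_b^{\kappa-2}/K,$$
that term is at most
$$4e^{CS}\eta^{-2|B|}\,\frac hK\,\epsilon_b^{-2}\prod_{l\in B\setminus\{b\}}\epsilon_l^{-\kappa}\le4e^{CS}\eta^{-2S}\,\frac hK\,\Lambda .$$
There are at most $2^S$ such sets. $\square$

**Lemma 7.** *There is $c_0\in(0,1/4]$ with the following property. If $h\le c_0K$ is a power of two and $h^{1/p}\mu\le c_0K^{-s'}$, then the minimax risk over $\mathcal B$ in the auxiliary experiment is at least $h\mu^2/(64\,\Xi)$.*

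**Proof.** We use Assouad's argument. Divide $T$ into $h$ equal cells $T_i$. Independently for each $i$, draw $X_i$ from $\varpi$ conditioned on the middle half of $T_i$, and draw a fair bit $\omega_i$. Put $f=\mu\sum_i\omega_i\Psi_{X_i}$.

By (8.3) and Schur's test, the wavelet coefficients of $f$ occupy three levels and have $\ell_p$-norm at most $Ch^{1/p}\mu$. So $f\in\mathcal B$ when $c_0$ is small. By (8.2), again for small $c_0$,
$$\big|\,\|f\|_{L^2(T_i)}-\mu\omega_i\big|\le C\mu\sum_{v\ge1}(vK/h)^{-2}\le\mu/4 .$$
Given an estimator $\tilde f$, put $\tilde\omega_i=\mathbb I\{\|\tilde f\|_{L^2(T_i)}>\mu/2\}$. Then
$$\|\tilde f-f\|^2\ge\frac{\mu^2}{16}\sum_i\mathbb I\{\tilde\omega_i\ne\omega_i\}.$$

Once the other bits and positions are revealed, deciding $\omega_i$ amounts to testing $P_0$ against $P_1$ of Lemma 6. We have $\int\min(dP_0,dP_1)\ge1/(2\Xi)$ (Tsybakov (2009), Lemmas 2.6 and 2.7). Each bit is therefore misclassified with probability at least $1/(4\Xi)$. $\square$

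**Proof of Theorem 1.** Choose $x\in[x_1,x_*]$ with $\rho(x)=r$. Take powers of two
$$K\in[N^x/c_0,\,2N^x/c_0),\qquad h\in(N^{z(x)}/2,\,N^{z(x)}],$$
and put $\mu=c_0K^{-s'}h^{-1/p}$. These differ from (4.2) by bounded factors. Since $M$ is fixed, $\Xi\le C$, and Lemma 7 gives the bound $cN^{-r}$ in the auxiliary experiment.

As $0<x<1$ and $N/K\asymp N^{1-x}$, Lemma 5 applies to the set of all large powers of two. It transfers the bound to model (1.1) under a single law $P$. $\square$

**Proof of Theorem 2.** The argument follows the constrained risk idea of Brown and Low (1996). Since $\Phi(x_*,0)=0$, we can choose $x\in(0,x_*)$ with $\Phi(x,0)+2s'x<r_0$. Take $K\asymp N^x$, $h=1$ and $\mu=c_0K^{-s'}$, and let $P$ be given by Lemma 5. Since $\Phi(x,0)>0$ and $u_1(x,0)>0$, we have $\Xi\le CN^{\Phi(x,0)}$.

At $f=0$, the event $E=\{\|\tilde f\|>\mu/2\}$ has probability $O(N^{2s'x-r_0})$. By the Cauchy–Schwarz inequality, its probability under the mixture $f=\mu\Psi_X$ is at most $(\Xi\,\mathbb P_0(E))^{1/2}$, which tends to zero. Outside $E$ the loss under the mixture is at least $\mu^2/4$. This proves the claim with $r'=2s'x$. $\square$

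### 8.3 Proof of the Minimax Upper Bounds

Write $\tau_xF=F(\cdot+x)$.

**Lemma 8.** *For $F\in H_K$ and $f\in\mathcal B$:*

*(a) $\|\tau_xF\|_k\le(1+K|x|)^2\|F\|_k$ and $\sum_k\|F\|_k^2\le CK\|F\|^2$;*

*(b) $|F(k/K)|\le C\|F\|_k$;*

*(c) $\|\tau_xF-F\|_k\ge cK|x|\,\|F\|_k$ for $|x|\le1/(4K)$;*

*(d) $\sum_k\|\Theta\|_k^p\le CK^{-ps'}$.*

**Proof.** Part (a) follows from $w(t-x)\le(1+K|x|)^4w(t)$ and $\sum_kw(t-k/K)\le C$.

Choose a smooth even $\phi_0$, equal to one on $1/3\le|\omega|\le4/3$ and supported in $1/4\le|\omega|\le2$. The multiplier $\phi_0(m/K)$ reproduces $F$. So (8.1) and the Cauchy–Schwarz inequality give (b).

For (c), let $y=Kx$ with $0<|y|\le1/4$, and put
$$\phi(\omega)=\frac{y\,\phi_0(\omega)}{e(\omega y)-1}.$$
Its derivatives are bounded uniformly in $y$. By (8.1) and (a), the multiplier $\phi(m/K)$ is bounded for $\|\cdot\|_k$. It maps $\tau_xF-F$ to $yF$, which proves (c).

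Finally, (8.3) gives
$$\|\Theta\|_k\le C\sum_{|j'-j|\le1}\sum_{k'}|b_{j'k'}|\,\big(1+K|k/K-k'2^{-j'}|\big)^{-2},$$
and Schur's test proves (d). $\square$

**Proof of Lemma 3.** *Second moments.* The aliasing error in $\tilde y_{lm}$ is
$$A_{lm}=\sum_{v\ne0}g_{l,m+vN}f_{m+vN}.$$
Since $p<2$, we have $\sum_{|m|\ge L}|f_m|^2\le CL^{-2s'}$. Split the frequencies above $N/2$ into dyadic blocks and apply the Cauchy–Schwarz inequality in each. As $s'+\nu>1/2$,
$$\Big(\sum_{|m|<N/2}|A_{lm}|^2\Big)^{1/2}\le C\sum_{i\ge0}2^{i/2}(2^iN)^{-s'-\nu}\le CN^{-s'-\nu}.\tag{8.4}$$
The bias $B_l=\mathbb EW_l$ therefore satisfies
$$\|B_l\|_\infty^2+K\|B_l\|^2\le CK^{2\nu}N^{-2s'-2\nu}\le C\sigma_l^2.\tag{8.5}$$
The variable $W_l(t)-B_l(t)$ has the form in Lemma 1(ii), with $\|v\|^2\le CK^{2\nu}/N$. This proves the moment bounds.

*The bound without strict stationarity.* Drop the index $l$. If $\epsilon\ge1$, (5.1) is trivial, so assume $\epsilon<1$. Put $a=\|F\|_k$ and $\Delta=\epsilon a\ge\sigma/2$. The left side of (5.1) is at most
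$$\mathbb P(\|W\|_k\ge a/2)+e^{-1/(4\epsilon^2)}\le C\epsilon^2 .$$
This settles the case $\kappa=2$.

*The additional factor.* Let $\kappa=3$ and $L=N/(4K)$. For $0\le v<L$, let $W^{(v)}$ be $W$ computed with $\xi_{i+v}$ in place of $\xi_i$, and with the same $f$. By strict stationarity, $W^{(v)}$ has the law of $W$.

The errors are not periodic, so $W^{(v)}=\tau_{v/N}W+E_v$ with a remainder $E_v$. Its mean is $B-\tau_{v/N}B$, and its centered part has Fourier coefficients
$$\frac{\overline{\psi_{mj}}\,e(mv/N)}{Ng_m}\sum_{i=1}^v(\xi_{N+i}-\xi_i)\,e(-mi/N).$$
By Lemma 1(i) and (8.5),
$$\mathbb E\|E_v\|^2\le CK^{2\nu}N^{-2}L^{1+2d}+C\sigma^2/K\le C\sigma^2/K .$$
Define $\delta_k=4\sigma^{-2}L^{-1}\sum_v\mathbb E\|E_v\|_k^2$. These numbers do not depend on $F$, and $\sum_k\delta_k\le C$ by Lemma 8(a).

Distinguishing the cases $\|E_v\|_k\le\Delta$ and $\|E_v\|_k>\Delta$, we get
$$\exp\Big(-\frac{\|W^{(v)}-F\|_k^2}{\Delta^2}\Big)\le\exp\Big(1-\frac{\|\tau_{v/N}W-F\|_k^2}{2\Delta^2}\Big)+\frac{\|E_v\|_k^2}{\Delta^2}.$$
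Take expectations and average over $v$. The left side of (5.1) is then at most $3\,\mathbb EY+\delta_k$, where
$$Y=\frac1L\sum_{v=0}^{L-1}\exp\Big(-\frac{\|\tau_{v/N}W-F\|_k^2}{2\Delta^2}\Big).$$

If $\|W\|_k\le a/4$, Lemma 8(a) gives $\|\tau_{v/N}W\|_k\le a/2$. In that case $Y\le e^{-1/(8\epsilon^2)}\le C\epsilon^3$.

The opposite event has probability at most $C\epsilon^2$. On it, let $v_0$ minimize $\|\tau_{v/N}W-F\|_k$. By Lemma 8(a) and (c),
$$2\|\tau_{v/N}W-F\|_k\ge\|\tau_{v/N}W-\tau_{v_0/N}W\|_k\ge ca|v-v_0|/L .$$
Hence
$$Y\le\frac1L\sum_{i\in\mathbb Z}\exp\Big(-\frac{ci^2}{\epsilon^2L^2}\Big)\le C\Big(\epsilon+\frac1L\Big)\le C\epsilon .$$
The last step holds because $\mu\le K^{-s'}$ implies $\epsilon\ge\epsilon^2\ge K^{2s'+2\nu}/N\ge K/N$. Thus $\mathbb EY\le C\epsilon^3$. $\square$

**Proof of Lemma 4.** Let $\mathcal A$ be the event in (3.1), and put $\vartheta=\|\Theta\|_k$. By Lemma 8(b),
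$$(\hat b_{jk}-b_{jk})^2\le C\|W_1\|_k^2\,\mathbb I_{\mathcal A}+C\vartheta^2\,\mathbb I_{\mathcal A^c}.$$

*Discarded coefficients.* If $\vartheta>2\mu$, then on $\mathcal A^c$ either $\|W_1\|_k\ge\vartheta/2$ or
$$\sum_{l\ge2}\frac{\|W_l-W_1\|_k^2}{\sigma_l^2}>\frac{M\vartheta^2}{4\mu^2}.$$
Since $\sigma_1\le\min(\sigma_l,\mu)$, Markov's inequality gives $\mathbb P(\mathcal A^c)\le C\mu^2/\vartheta^2$. So for every $\vartheta$,
$$\vartheta^2\,\mathbb P(\mathcal A^c)\le C\min(\vartheta^2,\mu^2).$$

*Retained coefficients.* The event $\{\|W_1\|_k\le\vartheta\}$ contributes at most $C\min(\vartheta^2,\sigma_1^2)$. On $\mathcal A\cap\{\|W_1\|_k>\vartheta\}$ we have $\|Z_1\|_k\le2\|W_1\|_k$. Consequently $\|W_1\|_k>\mu/2$ and
$$\sum_{l\ge2}\frac{\|W_l-W_1\|_k^2}{\epsilon_l^2\|W_1\|_k^2}\le4M .$$
Condition on $W_1$. By independence, the exponential Markov inequality and (5.1), this last inequality has probability at most $e^{4M}\prod_{l\ge2}q_{lk}$. We conclude that
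$$\mathbb E(\hat b_{jk}-b_{jk})^2\le C\min(\|\Theta\|_k^2,\mu^2)+Ce^{4M}\sigma_1^2\prod_{l\ge2}q_{lk}.$$

*Summation.* By Lemma 8(d), the first terms sum to at most $C\mu^{2-p}K^{-ps'}$. For the second terms, telescoping the product gives
$$\prod_{l\ge2}q_{lk}\le\prod_{l\ge2}C\bar\epsilon_l^{\,\kappa}+\sum_{l\ge2}\delta_{lk}\prod_{i\ge2,\ i\ne l}C\bar\epsilon_i^{\,2}.$$
Now use $\sum_k\delta_{lk}\le C$ and $\sigma_1^2=\mu^2\bar\epsilon_1^{\,2}\le\mu^2\bar\epsilon_l^{\,2}$ to obtain (5.2). $\square$

**Proof of Theorem 3.** The lower bound is Theorem 1. By Lemma 1, (8.4) and Lemma 3, the mean and the levels $K<N^{x_1}$ contribute at most
$$C\sum_{K<N^{x_1}}K\sigma_1^2(K)\le CN^{-r_1},$$
the sum running over powers of two. The levels $K>N^{x_*}$ contribute at most $C\sum K^{-2s'}\le CN^{-r_*}$.

By Lemmas 2 and 4, each remaining level $K=N^x$ contributes at most $Ch\mu^2=CN^{-\rho(x)}$. There are $O(\ln N)$ such levels. If $\rho$ has a unique minimizer $x^\circ$, then $\rho(x)\ge r+c|x-x^\circ|$. The contributions then decay geometrically away from $x^\circ$ and sum to $O(N^{-r})$. $\square$

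**Proof of Corollary 1.** Since $\Phi(x_*,0)=0$ and $x_*>0$, we have $u_1(x_*,0)>0$. Equivalently,
$$r_*<\frac{2s'(1-2d_1)}{2s'+2\nu-2d_1}.$$
So $r\le r_G$, with equality exactly when $r=r_1$. By convexity, this happens exactly when the right derivative of $\rho$ at $x_1$ is nonnegative.

Just to the right of $x_1$, the curve is given by $z-x+\gamma_0u_1=0$. The derivative is therefore
$$2s'-\Big(\frac2p-1\Big)\frac{1+\gamma_0(s'+\nu-d_1)}{\gamma_0/p-1},$$
which is nonnegative if and only if (5.3) holds. $\square$

### 8.4 Proof of Theorem 4

Put $K_*=(n^*)^{1/(\beta+2/\gamma)}$. Since $1-2d+\theta<\beta$, there is $c_1>0$ with $N^{c_1}\le K_*\le N^{1-c_1}$, uniformly in $M$. We show that $R_\kappa\asymp K_*^{-2s'}$.

*Lower bound.* Take a power of two $K\in[K_*,2K_*)$, $h=1$ and $\mu=c_2K^{-s'}$, with $c_2\le c_0$ small. The common value $\epsilon$ of the $\epsilon_l$ satisfies
$$\epsilon^{-2}=c_2^2N^{1-2d}K^{-\beta}\le c_2^2K^{2/\gamma}\min(1,M^{-1}\ln N).$$
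By Lemma 7 and Lemma 5 with $\mathcal N=\{N\}$, it suffices to check that $\Lambda e^{C_2S}\le K$.

- If $\epsilon<1$, then $S=M\le\gamma/2$ and $\Lambda\le c_2^\gamma K$. This is enough when $c_2\le e^{-C_2/2}$.
- If $\epsilon\ge1$ and $C_2M\le\ln K$, then $\Lambda=1$ and $C_2S\le\ln K$.
- If $\epsilon\ge1$ and $C_2M>\ln K$, then $\Lambda=1$ and $K^{2/\gamma}\le e^{C_2}$. Hence $S\le c_2^2e^{C_2}\ln N\le C_2^{-1}\ln K$ for small $c_2$.

*Upper bound.* If $M\le\ln N$, put $M'=M$, $m_0=1$ and $\gamma'=\gamma$.

Otherwise put $M'=\lfloor\ln N\rfloor$, $m_0=\lfloor M/M'\rfloor$ and $\gamma'=2M'$. As in median-of-means estimation, average the $Z_l$ within $M'$ disjoint groups of size $m_0$. The averages are independent. By Lemma 3, (8.5) and $m_0\le N^\theta$, their pointwise mean squared errors are at most $C\sigma_1^2/m_0$. For $\kappa=2$, the proofs of (5.1) and Lemma 4 use nothing else about the errors. So Lemma 4 applies to the averages, with $\kappa=2$ and noise level $\sigma_1/\sqrt{m_0}$.

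In both cases use (3.1) with
$$\mu_K^2=C_1\sigma_1^2(K)K^{2/\gamma'}/m_0$$
at all levels where $\mu_K\le K^{-s'}$, and discard the other levels. The retained levels are
$$K\le K':=(m_0N^{1-2d}/C_1)^{1/(\beta+2/\gamma')}.$$
We have $K'\asymp K_*$. Indeed $m_0N^{1-2d}\asymp n^*$, and the two exponents are equal or differ by $O(1/\ln N)$.

The bracket in (5.2) is at most $2C_1^{1-M'}$. Since $\mu_K\le K^{-s'}$, each retained level contributes at most $C\mu_K^{2-p}K^{-ps'}$. From one level to the next, this quantity grows by a factor of at least $2^{(2-p)(\nu-d)-ps'}>1$. The sum is therefore $O(K'^{-2s'})$, and so is the contribution of the discarded levels.

Estimate $f_0$ by the average of $\tilde y_{l0}/g_{l0}$ over $m_0$ channels. Its risk is at most $C\sigma_1^2(1)/m_0\le CK'^{-2s'}$, since $\nu>d$. This completes the upper bound.

*The last assertion.* If $M\ge\ln N$, deleting $2/\gamma$ from the exponent changes the rate by a bounded factor. If $t=M^{-1}\ln N\ge1$, the ratio of $R_\kappa$ to $(\ln N/(MN^{1-2d}))^{2s'/\beta}$ lies between $ct^{-2s'/\beta}e^{ct}$ and $Ct^{-2s'/\beta}e^{Ct}$. It is bounded exactly when $t$ is. $\square$
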